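\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\title{Linked lattice packings and the Shannon capacity of long odd cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A construction of Baumert et al.\ from 1971 shows that the Shannon capacity of the odd cycle $C_n$ is at least about $n/2-1/(2\log_2 n)$ when $n-1$ is a power of two. For most other $n$ its known extensions lose a term of order $\log\log n$ in the denominator. We remove this loss: for every $\delta>0$ and every sufficiently large odd $n$,
\[\Theta(C_n)\ge \frac n2-\frac{1}{2(\log_2 n-2-\delta)}.\]
The independent sets are obtained by linking blocks of coordinates according to the binary digits of a number close to $n$, and then deforming the resulting lattice by a small nonlinear map. Small linked lattices give $\Theta(C_{21})>10.3479$, $\Theta(C_{23})>11.3335$, $\Theta(C_{25})>12.3517$ and $\Theta(C_{27})>13.3399$. They also give a short proof of the bound $\alpha(C_{13}^6)\ge 62530$, which Itty, Rosin, Carstensen and Reichman found by computer search.
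\end{abstract}

\section{Introduction}
Write $\alpha(G)$ for the independence number of a graph $G$, and $G^d$ for its $d$-th strong power. The vertices of $G^d$ are the $d$-tuples of vertices of $G$, and distinct tuples are adjacent when they are equal or adjacent in each position. Shannon~\cite{shannon} showed that zero-error communication over a channel with confusability graph $G$ is governed by
\[\Theta(G)=\sup_{d}\alpha(G^d)^{1/d}.\]

Lov\'asz~\cite{lovasz} determined $\Theta(C_5)$, and no longer odd cycle has been settled. His upper bound is $n/2-(\pi^2+o(1))/(8n)$ for odd $n$, and Bohman~\cite{bohman} proved that $n/2-\Theta(C_n)\to0$. We measure this gap by the number $\ell(n)$ defined by
\[\Theta(C_n)=\frac n2-\frac1{2\ell(n)}.\]
The best general lower bound that we know of is
\begin{equation}\label{eq:old}
\alpha(C_n^d)\ge\frac{an^d+s^d}{a2^d+1}\qquad\text{for } n=a2^d+2s+1,\ a\ge1,\ s\ge0 .
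\end{equation}
The cases $s=0,1$ are due to Baumert et al.~\cite{baumert}, and the general form is contained in a theorem of Buys, Polak and Zuiddam~\cite[Theorem 1.7]{bpz}. For $n=2^d+1$ it gives $\ell(n)\ge\log_2n-o(1)$, and for arbitrary odd $n$ it gives $\ell(n)\ge\log_2n-O(\log\log n)$. For almost all odd $n$ it gives no more than $\log_2n-\frac12\log_2\log_2n$ (Appendix~\ref{app}).

Itty, Rosin, Carstensen and Reichman~\cite{ircr} recently improved the bounds for $C_7$, $C_{11}$, $C_{13}$ and $C_{15}$. Three of their constructions modify the square of a known independent set, and this idea was made recursive in~\cite{gao,lean,tandon}. The fourth, for $C_{13}$, came from randomized search and gave by far the largest gain. Our starting point is that its size can be written as $62530=13^2(19^2+3^2)$, which suggests two small lattices joined by a link. Extending this structure to long cycles gives the following.

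\begin{theorem}\label{thm:main}
For every $\delta>0$ and every sufficiently large odd $n$ there is a $d\le(\log_2n)^2$ such that
\[\Theta(C_n)\ge\alpha(C_n^d)^{1/d}\ge\frac n2-\frac1{2(\log_2n-2-\delta)}.\]
\end{theorem}

\begin{theorem}\label{thm:small}
The new lower bounds in Table~\ref{tab} hold.
\end{theorem}

Both theorems are proved in Section~\ref{sec:con}.

\begin{table}[ht]
\centering
\caption{Lower bounds on $\Theta(C_n)$, compared with the best earlier values known to us.}
\label{tab}
\begin{tabular}{cll}
\toprule
Graph & Earlier bound & New bound\\
\midrule
$C_{21}$ & $10.3424\ldots$~\cite{lean} & $11466^{1/4}>10.3479$\\
$C_{23}$ & $11.3282\ldots$~\cite{lean} & $16499^{1/4}>11.3335$\\
$C_{25}$ & $1875^{1/3}=12.3310\ldots$~\cite{baumert} & $(1387\cdot25^4)^{1/8}>12.3517$\\
$C_{27}$ & $2362^{1/3}=13.3176\ldots$~\cite{baumert} & $\frac{27}{25}(1387\cdot25^4)^{1/8}>13.3399$\\
\bottomrule
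\end{tabular}
\end{table}

\paragraph{What remains open}
Theorem~\ref{thm:main} improves on~\eqref{eq:old} for a set of odd $n$ of density one. The improvement is in the second term of the lower bound on $\ell(n)$. We were not able to improve the leading term, and the order of $\ell(n)$ is still only known to lie between $\log n$ and $n$. We obtain no new bound for $n\le19$ or for $n=2^d+1$.

\paragraph{Statement on AI use}
This paper was produced by a language model. None of its proofs depends on a computer search.

\section{Independent sets from packings of tori}
Polak and Schrijver~\cite{ps} obtained their independent set in $C_7^5$ by rounding and repairing a cyclic subgroup of a torus. Such subgroups were studied systematically as lattices in~\cite{bpz}. We combine rounding with two devices of Baumert et al.~\cite{baumert}: weighting coordinates by powers of two, and passing from a shorter odd cycle to a longer one. Taking the preimage of an independent set under a linear map is also the last step of the $C_{13}$ construction in~\cite{ircr}.

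\begin{lemma}\label{lem:lift}
Let $N$ be odd and let $t_1,\dots,t_q$ be positive integers with $2^{t_v}<N$. Let $X\subseteq(\R/\Z)^q$ be a finite set in which any two points have circular distance at least $2^{t_v}/N$ in some coordinate $v$. Put $d=\sum_vt_v$. Then for every odd $n\ge N$,
\[\alpha(C_n^d)\ge n^d|X|/N^q.\]
\end{lemma}

\begin{proof}
Apply $x\mapsto\lfloor Nx\rfloor$ in each coordinate. This gives a set $X'\subseteq\Z_N^q$ of size $|X|$ in which any two points have circular distance at least $2^{t_v}$ in some coordinate $v$.

There is a map $C_n\to C_N$ sending edges to edges: go once around $C_N$, then back and forth along one edge for $n-N$ steps. Apply this map in each of the $d$ coordinates. Split the result into blocks of lengths $t_1,\dots,t_q$, and replace each block $(x_1,\dots,x_t)$ by $\sum_i2^{i-1}x_i$. This defines $F\colon\Z_n^d\to\Z_N^q$.

Let $x,x'$ be adjacent in $C_n^d$. Coordinate $v$ of $F(x)-F(x')$ is a signed sum of distinct powers of two, and has absolute value less than $2^{t_v}$. At least one of these sums is nonempty, hence nonzero modulo $N$. So $F(x)$ and $F(x')$ cannot both lie in one translate of $X'$. Thus $F^{-1}(X'+c)$ is independent for every $c\in\Z_N^q$, and its average size is $n^d|X|/N^q$.
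\end{proof}

\subsection{The approach}
Let $N=M+1$ and suppose that $2^t$ divides $M$. A block of length $t$ then corresponds to a circle that holds $m=M/2^t$ points, with a fraction $1/N$ of its length unused. The equations $m_v\theta_v\in\Z$ describe the product packing. We \emph{link} two blocks $u,v$ by adding $\theta_u$ to the equation of $v$ and subtracting $\theta_v$ from the equation of $u$. To first order this increases the number of solutions by the fraction
\[\frac1{m_um_v}=\frac{2^{t_u+t_v}}{M}\cdot\frac1M,\]
and uses up the same fraction of both circles.

A block therefore has room for links as long as the numbers $2^{t_u+t_v}$ add up to at most $M$. We give it one link for each leading binary digit of a number slightly smaller than $M$. The difficulty is that two blocks with a common neighbour disturb each other by an amount comparable to the unused length. We handle this with a deformation that confines the disturbance caused by each block to a short arc of its circle, and gathers a little spare length on that arc.

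\section{Constructions}\label{sec:con}
In the three small constructions, $X$ consists of the multiples of one vector with common denominator $p$. We write $\|j\|$ for the distance from $j$ to $p\Z$. Since $X$ is a group, it suffices to compare each point with $0$, and by symmetry we may take the multiplier $j$ in $[1,p/2]$.

\subsection{The cycle $C_{13}$}
Take blocks of lengths $(2,1,1,2)$, so that $m=(3,6,6,3)$, and link them in a path. Up to signs of coordinates, the solutions are the $370=19^2+3^2$ multiples of $(1,3,19,117)/370$. The four distances required by Lemma~\ref{lem:lift} are at most $(114,57,57,114)/370$.

If $j\le113$ and $\|3j\|\le56$, then $j\le18$ or $105\le j\le113$. In the second range $\|19j\|\ge73$. In the first, $\|19j\|\le56$ only for $j=1,2,17,18$, and then $\|117j\|=117,136,139,114$. Hence $\alpha(C_{13}^6)\ge370\cdot13^2=62530$, the value found in~\cite{ircr}.

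\subsection{The cycles $C_{21}$ and $C_{23}$}
Take $N=21$ and two linked blocks of length $2$. The set $X$ consists of the $26$ multiples of $(1,5)/26$. For $j=1,2,3,4$ we have $\|5j\|=5,10,11,6$, and $5/26>4/21$. Lemma~\ref{lem:lift} gives
\[\alpha(C_{21}^4)\ge26\cdot21^2=11466,\qquad \alpha(C_{23}^4)\ge\lceil26\cdot23^4/21^2\rceil=16499.\]

\subsection{The cycles $C_{25}$ and $C_{27}$}
Take $N=25$, blocks of lengths $(3,1,1,3)$, and the $1387=37^2+2\cdot3^2$ multiples of $(1,3,37,450)/1387$. The required distances are at most $(444,111,111,444)/1387$.

If $j\le443$ and $\|3j\|\le110$, then $j\le36$ or $426\le j\le443$. In the second range $\|37j\|\ge253$. In the first, $\|37j\|\le110$ only for $j=1,2,35,36$, and then $\|450j\|=450,487,493,444$. Lemma~\ref{lem:lift} gives $\alpha(C_n^8)\ge1387\,n^8/25^4$ for odd $n\ge25$. This completes the proof of Theorem~\ref{thm:small}.

\subsection{Long odd cycles}
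Throughout this subsection $n$ is odd and sufficiently large.

\paragraph{Parameters.}
Put
\[L=\log_2n,\quad \varepsilon=L^{-2},\quad D=\lceil2\log_2L\rceil,\quad T=\lceil\sqrt L\,\rceil,\quad \eta=L^{-3(D+1)}.\]
Since $\log(1/\eta)=O(\log^2L)$,
\begin{equation}\label{eq:large}
\eta2^T\text{ grows faster than any fixed power of }L.
\end{equation}
Let $k=\lfloor\log_2((1-4\varepsilon)n)\rfloor$. Let $P$ be the largest multiple of $2^{k-D}$ not exceeding $(1-4\varepsilon)n$, and write
\[P=\sum_{i\in J}2^{k-i},\qquad 0\in J\subseteq\{0,\dots,D\}.\]
Let $M$ be the largest multiple of $2^{k-T}$ not exceeding $n-1$. Then $P\ge(1-5\varepsilon)n$ and $M\ge(1-\varepsilon)n$, so $W=P/M$ satisfies
\begin{equation}\label{eq:W}
1-5\varepsilon\le W\le1-3\varepsilon .
\end{equation}

\paragraph{The links.}
The blocks are the pairs $v=(t_v,\sigma_v)$ in
\[V=\{T,\dots,k-T\}\times\{+1,-1\}.\]
With $R=k-2T+1$ we have $|V|=2R$ and $d=\sum_vt_v=Rk\le L^2$. Each $m_v=M/2^{t_v}$ is an integer, and $2^T\le m_v\le2^{-T}M$.

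Write $u\sim v$ if $\sigma_u=-\sigma_v$ and $k-t_u-t_v\in J$. A block has at most $D+1$ neighbours, and their lengths are distinct. Each $i\in J$ accounts for exactly $R-i$ links. For every $v$,
\begin{equation}\label{eq:load}
\sum_{u\sim v}\frac1{m_um_v}\le\frac P{M^2}=\frac WM .
\end{equation}

\paragraph{The lattice.}
Let $S$ be the $V\times V$ matrix with $S_{vu}=\sigma_v/m_u$ if $u\sim v$, and $S_{vu}=0$ otherwise. The absolute values in each row of $S$ sum to at most $2^{k-T+1}/M\le2^{1-T}$. Put
\[\Lambda=\{y\in\R^V:(I+S)y\in\Z^V\}.\]
The matrix $(I+S)\operatorname{diag}(m_v)$ is integral, so $\Lambda$ contains $\prod_vm_v\Z$. Let $Y$ be the image of $\Lambda$ in the torus $\prod_v\R/m_v\Z$. Then $|Y|=\det(I+S)\prod_vm_v$.

The matrix $S$ is diagonally similar to the skew-symmetric matrix with entries $\sigma_v/\sqrt{m_um_v}$ for $u\sim v$. If its nonzero eigenvalues are $\pm\sqrt{-1}\,\lambda_j$, then $\det(I+S)=\prod_j(1+\lambda_j^2)\ge1+\sum_j\lambda_j^2$. The last sum equals the sum of $1/(m_um_v)$ over all links, which is $M^{-2}\sum_{i\in J}(R-i)2^{k-i}$. Since $0\in J$,
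\[\sum_{i\in J}(i-1)2^{-i}\le-1+\sum_{i\ge2}(i-1)2^{-i}=0 .\]
Therefore
\begin{equation}\label{eq:count}
|Y|\ge\Bigl(1+\frac{(R-1)W}M\Bigr)\prod_vm_v .
\end{equation}

\paragraph{The deformation.}
Let $H=-S^2$. Then $H_{vw}$ is the sum of $1/(m_um_w)$ over the common neighbours $u$ of $v$ and $w$. By~\eqref{eq:W} and~\eqref{eq:load},
\begin{equation}\label{eq:H}
H_{vw}\ge0,\qquad H_{vv}\le\frac{1-3\varepsilon}M,\qquad\sum_wH_{vw}\le\frac{D+1}M .
\end{equation}
Let $r_v\in\{0,\dots,D\}$ be the residue of $t_v$ modulo $D+1$, and put $\eta_v=L^{-3(r_v+1)}\ge\eta$. If $w\ne v$ and $H_{vw}>0$, then $0<|t_v-t_w|\le D$. In that case $\eta_v$ and $\eta_w$ differ by a factor of at least $L^3$.

On the circle $\R/m_v\Z$ consider the arcs
\[Z_v=[0,\eta_vm_v],\qquad Z'_v=[-\eta_vm_v,2\eta_vm_v].\]
By~\eqref{eq:large}, $\eta_vm_v\ge2$. Let $g_v$ and $h_v$ be the continuous piecewise linear functions on this circle that vanish at $0$ and have derivatives
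\[g_v'=1-\frac{\mathbf 1_{Z_v}}{\eta_v},\qquad h_v'=1-\frac{\mathbf 1_{Z'_v}}{3\eta_v}.\]
Both derivatives have mean zero, so the functions are well defined, and $|g_v|,|h_v|\le m_v$. Define a map $\Phi$ from the torus to itself by
\[\Phi(y)_v=y_v+\sum_{w\ne v}H_{vw}\,g_w(y_w)-\frac\varepsilon M\,h_v(y_v).\]
It moves each coordinate by at most $(D+2)2^{-T}\le1/4$.

\begin{lemma}\label{lem:sep}
For distinct $y,y'\in Y$, the points $\Phi(y)$ and $\Phi(y')$ have circular distance at least $M/(M+1)$ in some coordinate.
\end{lemma}

\begin{proof}
Suppose not. Then $y'-y$ has a nonzero representative $\Delta\in\Lambda$ with $|\Delta_v|\le3/2$ for all $v$. The vector $z=(I+S)\Delta$ is integral and nonzero, and
\[|z_v-\Delta_v|\le\tau:=3\cdot2^{-T}\qquad\text{for all }v.\]
Hence $z\in\{0,\pm1\}^V$. Let $U$ be its support.

Write
\[g_v(y'_v)-g_v(y_v)=(1-a_v)\Delta_v,\qquad h_v(y'_v)-h_v(y_v)=(1-b_v)\Delta_v .\]
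Here $\eta_va_v$ and $3\eta_vb_v$ are the proportions of the segment from $y_v$ to $y_v+\Delta_v$ that lie in $Z_v$ and in $Z_v'$. We take $a_v=b_v=0$ if $\Delta_v=0$. Thus $0\le a_v,b_v\le1/\eta_v$. If $a_v>0$, the whole segment lies in $Z_v'$, so $b_v=1/(3\eta_v)$.

Substituting $\Delta=z-S\Delta$ into itself gives $\Delta=z-Sz-H\Delta$. Consequently $\Phi(y')_v-\Phi(y)_v$ is represented by
\begin{equation}\label{eq:key}
\widetilde\Delta_v=z_v-(Sz)_v-\Bigl(H_{vv}+\frac\varepsilon M\Bigr)\Delta_v+\frac\varepsilon Mb_v\Delta_v-\sum_{w\ne v}H_{vw}a_w\Delta_w .
\end{equation}
We have $|\widetilde\Delta_v|\le|\Delta_v|+1/2\le m_v/2$, so $|\widetilde\Delta_v|$ is the circular distance. We reach a contradiction by finding $v\in U$ with $z_v\widetilde\Delta_v\ge M/(M+1)$.

\emph{Case 1: two blocks of $U$ are linked.}
Each number $(Sz)_v=\sigma_v\sum_{u\sim v}z_u2^{t_u}/M$ is an integer multiple of $2^T/M$. It is nonzero whenever $v$ has a neighbour in $U$, because the neighbours of $v$ have distinct lengths. On the other hand,
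\[\sum_v\frac{z_v(Sz)_v}{m_v}=\sum_v\sum_{u\sim v}\frac{\sigma_vz_uz_v}{m_um_v}=0,\]
since the two ends of a link contribute opposite terms. So some $v\in U$ has $z_v(Sz)_v\le-2^T/M$. By~\eqref{eq:H}, the last three terms of~\eqref{eq:key} have total absolute value at most $2(D+3)/(\eta M)$. This is less than $2^T/M$ by~\eqref{eq:large}. Hence $z_v\widetilde\Delta_v\ge1$.

\emph{Case 2: no two blocks of $U$ are linked.}
Now $(Sz)_v=0$ for all $v\in U$. We first choose $v\in U$ with
\begin{equation}\label{eq:dom}
\frac\varepsilon Mb_v|\Delta_v|\ge\sum_{w\in U\setminus\{v\}}H_{vw}a_w|\Delta_w| .
\end{equation}
If $a_w=0$ for all $w\in U$, any $v\in U$ will do. Otherwise, among the $v\in U$ with $a_v>0$, take one with $\eta_v$ smallest. Then $b_v=1/(3\eta_v)$ and $|\Delta_v|\ge1/2$, so the left side of~\eqref{eq:dom} is at least $1/(6L^2\eta_vM)$. Every $w$ that contributes to the right side has $\eta_w\ge L^3\eta_v$. The right side is therefore at most $3(D+1)/(2L^3\eta_vM)$, and~\eqref{eq:dom} holds because $L\ge9(D+1)$.

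For this $v$ we have $z_v\Delta_v=|\Delta_v|\le1+\tau$. For $w\notin U$ we have $|\Delta_w|\le\tau$. So~\eqref{eq:H}, \eqref{eq:key} and~\eqref{eq:dom} give
\[z_v\widetilde\Delta_v\ge1-\frac{(1-2\varepsilon)(1+\tau)}M-\frac{(D+1)\tau}{\eta M}\ge1-\frac{1-\varepsilon}M\ge\frac M{M+1}.\]
The second inequality uses~\eqref{eq:large}, and the third uses $\varepsilon(M+1)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide coordinate $v$ of each point of $\Phi(Y)$ by $m_v$. By Lemma~\ref{lem:sep} we obtain $|Y|$ points of $(\R/\Z)^V$, any two of which have distance at least $2^{t_v}/(M+1)$ in some coordinate $v$. The number $M+1$ is odd and at most $n$. Lemma~\ref{lem:lift} and~\eqref{eq:count} now give
\[\alpha(C_n^d)\ge\Bigl(\frac n2\Bigr)^d\Bigl(1+\frac1M\Bigr)^{-2R}\Bigl(1+\frac{(R-1)W}M\Bigr).\]
Using $x-x^2\le\ln(1+x)\le x$ for $x\ge0$, together with~\eqref{eq:W}, we get
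\[\alpha(C_n^d)\ge\Bigl(\frac n2\Bigr)^d\exp\Bigl(-\frac{R+1+5\varepsilon R+R^2/M}{M}\Bigr).\]
Take $d$-th roots, and use $d=Rk$, $e^{-x}\ge1-x$ and $n/M=1+O(\varepsilon)$. This gives
\[\alpha(C_n^d)^{1/d}\ge\frac n2-\frac{1+1/R+O(L^{-2})}{2k}.\]
Finally, $R=(1-o(1))k$ and $L-1-o(1)\le k\le L$, so
\[\frac k{1+1/R+O(L^{-2})}=k-1-o(1)\ge L-2-o(1).\qedhere\]
\end{proof}

\begin{thebibliography}{10}
\bibitem{baumert} L. D. Baumert, R. J. McEliece, E. Rodemich, H. Rumsey, R. Stanley and H. Taylor. A combinatorial packing problem. \emph{Computers in Algebra and Number Theory}, SIAM-AMS Proc. 4, 97--108, 1971.
\bibitem{bohman} T. Bohman. A limit theorem for the Shannon capacities of odd cycles I. \emph{Proc. Amer. Math. Soc.} 131, 3559--3569, 2003.
\bibitem{bpz} P. Buys, S. Polak and J. Zuiddam. A group-theoretic approach to Shannon capacity of graphs and a limit theorem from lattice packings. arXiv:2506.14654, 2025.
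\bibitem{lean} P. Buys, S. Polak and J. Zuiddam. Lean-verified lower bounds for the Shannon capacity of odd cycles. arXiv:2607.29681, 2026.
\bibitem{gao} Y. Gao. A recursive construction improving the lower bound on the Shannon capacity of $C_7$. arXiv:2607.27869, 2026.
\bibitem{ircr} N. Itty, C. D. Rosin, C. Carstensen and D. Reichman. Improved lower bounds for the Shannon capacity of odd cycles. arXiv:2607.21517, 2026.
\bibitem{lovasz} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25, 1--7, 1979.
\bibitem{ps} S. C. Polak and A. Schrijver. New lower bound on the Shannon capacity of $C_7$ from circular graphs. \emph{Inform. Process. Lett.} 143, 37--40, 2019.
\bibitem{shannon} C. E. Shannon. The zero error capacity of a noisy channel. \emph{IRE Trans. Inform. Theory} 2, 8--19, 1956.
\bibitem{tandon} R. Tandon. Strengthening recursive constructions for zero-error Shannon capacity. arXiv:2608.30273, 2026.
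\end{thebibliography}

\appendix
\section{Comparison with the Earlier General Bound}\label{app}
\begin{proposition}
For a set of odd $n$ of relative density one, no choice of $a,s,d$ in~\eqref{eq:old} gives a lower bound on $\ell(n)$ exceeding $\log_2n-\frac12\log_2\log_2n$.
\end{proposition}

\begin{proof}
Put $L=\log_2n$, $c=\frac12\log_2L$ and $\rho=2s/n$. The right side of~\eqref{eq:old} equals $(n/2)^d(1-\beta/n)$, where $\beta=1+\rho+\dots+\rho^{d-1}$. Its $d$-th root is at most $n/2-\beta/(2d)$, so the bound it gives on $\ell(n)$ is at most $d/\beta$.

Suppose that $d/\beta>L-c$ and that $n$ is large. Then $L-c<d<L$ and $1+\rho<L/(L-c)$. It follows that $2^d>n/\sqrt L$, and that the residue of $n-1$ modulo $2^d$ is at most $2s<2cn/L$. In the range $2^j\le n<2^{j+1}$ there are $O(\log j)$ possible values of $d$. Each of them accounts for a proportion $O(\log j/\sqrt j)$ of the odd $n$. The total proportion tends to zero as $j\to\infty$.
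\end{proof}

\end{document}
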